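# Approximately stationary network designs from a network-independent number of traffic assignments, by averaging over the demand level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bilevel problem of choosing link capacities from a compact convex set so as to minimize the total cost at user equilibrium plus a convex investment cost. Each link cost is a continuous, nondecreasing function of the flow-to-capacity ratio that grows no faster than a power $p$. The BPR functions are included.

We average the objective over a common demand multiplier whose logarithm is uniform on an interval of length $\delta\le 1/(5p)$. The averaged objective is continuously differentiable. A deterministic method finds a design that is $\varepsilon$-stationary for it, in a relative sense, using one convex initialization and $O(p\log(p+1)/(\delta\varepsilon^2))$ traffic assignments. Each assignment needs a relative gap of order $\delta^2\varepsilon^2/p$. Neither bound depends on the network, the demands or the number of design variables, and no regularity of the equilibrium is assumed. The same design satisfies a Goldstein-type stationarity condition for the original, nonsmooth objective.

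Two further results concern fixed demands and linear investment costs. For BPR costs, every interior local optimum is a point of non-differentiability, unless it is a fixed point of the classic heuristic that ignores the travellers' response. For affine costs, it is NP-hard to find an $\varepsilon$-stationary design of the unaveraged objective, even for a constant $\varepsilon>0$.

## Introduction and contributions

A main purpose of the sensitivity analysis of traffic equilibria is to solve bilevel problems such as network design. Josefsson and Patriksson (2007) build a descent heuristic for this problem from directional derivatives, and they identify three obstacles to making it reliable. Optimal designs may be points of non-differentiability. The equilibria must be computed very accurately. Logit smoothing, in the form they consider, requires the enumeration of routes.

This paper gives a method that deals with all three obstacles, for capacity design with separable costs of polynomial growth and convex investment costs. It follows their theme that equilibrium costs behave better than equilibrium flows, although it does not use their differentiability theorem.

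The starting point is that total cost is the derivative of Beckmann's optimal value with respect to the logarithm of the demand level. Averaging over this one scalar therefore removes every kink of the objective, however many links are designed. The gradient of the average is obtained from two ordinary traffic assignments, and it is exactly a convex combination of Clarke subgradients of the true total cost at nearby designs (Theorem 5).

Our main result is Theorem 6. The averaged problem can be solved to $\varepsilon$-stationarity with a number of assignments, and an accuracy for each, that depend only on $p$, $\delta$ and $\varepsilon$. The method uses no sensitivity problem, route set or line search. As $\delta$ and $\varepsilon$ tend to zero, its limit points are Clarke stationary for the original problem (Corollary 7).

The closest earlier work is that of Tian, Sun, and Guo (2026). They smooth the design objective by a difference quotient of a perturbed value function, and also obtain a gradient from two assignments. For BPR costs with a common exponent, their perturbation amounts to a uniform change of capacities, so the two smoothings are closely related. Their convergence theorem is asymptotic and assumes strict complementarity. We remove this assumption and give a finite, network-independent bound. The removal matters: with fixed demands, BPR costs and linear investments, strict complementarity fails at every interior local optimum that is not a fixed point of the iterative assignment heuristic (Theorem 8).

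Other uses of the value function in network design include Meng, Yang, and Bell (2001), who establish its differentiability, and Guo, Yin, and Zhang (2026), who exploit its convexity. Kwon et al. (2023) prove rates for related penalty methods, with constants that depend on the strong convexity of the lower level.

For general Lipschitz functions, stationarity in the sense of Goldstein (1977) can be reached at a dimension-free rate by randomized methods (Zhang et al., 2020), but not by deterministic ones (Jordan et al., 2023). Masiha et al. (2026) reach it in congestion games by a randomized zeroth-order method, with bounds that depend on the instance.

Finally, we show that averaging cannot simply be dropped. Global optimization is known to be APX-hard (Gairing, Harks, and Klimm, 2017). We prove that already for affine costs it is NP-hard to find a design at which the unaveraged objective has no steep descent direction (Theorem 9).

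## 1 The traffic model and the design problem

Let $\mathcal L$ be the set of links. Link $l$ has capacity $c_l>0$, flow $v_l$, utilization $u_l=v_l/c_l$ and travel cost $t_l=f_l(u_l)$. Quotients of vectors, and expressions such as $f(u)$, are understood componentwise.

We describe the demand side by a function $\Psi$ of the link flows. For fixed demands, $\Psi$ is zero on the polytope $V$ of demand-feasible link flows and $+\infty$ elsewhere. For bounded elastic demands, $\Psi(v)$ is the least benefit lost through trips not made, among all trip patterns with link flows $v$. Multiplying all demands by a *level* $\lambda>0$ replaces $\Psi$ by $\Psi_\lambda(v):=\lambda\Psi(v/\lambda)$.

The following is assumed throughout.

**Assumption 1** (properties of the model).

(a) Each $f_l:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, and positive on $(0,\infty)$. There is a $p\ge1$ such that $f_l(su)\le s^pf_l(u)$ for all $l$, $s\ge1$ and $u\ge0$.

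(b) The function $\Psi$ is convex, lower semicontinuous and nonnegative. Its domain is a nonempty bounded subset of $\mathbb R_+^{\mathcal L}$, and $\Psi(0)\in(0,+\infty]$.

(c) The set $C\subset\mathbb R_{++}^{\mathcal L}$ of designs is nonempty, compact and convex. The investment cost $\chi$ is finite and convex on $\mathbb R_{++}^{\mathcal L}$, and nonnegative on $C$. □

Part (a) covers all nonzero polynomials of degree at most $p$ with nonnegative coefficients. Constant costs are allowed, so equilibrium flows need not be unique. Part (c) allows budgets, bounds and links that cannot be changed.

Define
$$F_l(u):=\int_0^uf_l(s)\,ds,\qquad G_l(u):=uf_l(u)-F_l(u),\qquad W(t):=\min_y\{\Psi(y)+t^{\mathrm T}y\}.$$
Given $c$ and $\lambda$, a flow $v\in\operatorname{dom}\Psi_\lambda$ with link costs $t=f(v/c)$ has total cost and gap
$$\hat T(v):=\Psi_\lambda(v)+t^{\mathrm T}v,\qquad \operatorname{gap}(v):=\hat T(v)-\lambda W(t)\ge0 .$$
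Its *relative gap* is $\operatorname{gap}(v)/\hat T(v)$. For fixed demands this is the usual convergence measure in traffic assignment.

Equilibria are the flows with zero gap. They are the solutions of the problem of Beckmann et al. (1956),
$$B(c,\lambda):=\min_v\{\Psi_\lambda(v)+c^{\mathrm T}F(v/c)\}. \tag{1}$$
By Lemma 3 below, all equilibria have the same total cost $T(c,\lambda)$, which is positive. We omit the argument $\lambda$ when it equals one.

The network design problem is to minimize $\Upsilon:=T+\chi$ over $C$. Its averaged version has the objective
$$\Upsilon_\delta:=T_\delta+\chi,\qquad T_\delta(c):=\frac1\delta\int_0^\delta T(c,e^{-s})\,ds. \tag{2}$$
Thus $T_\delta$ is the expected total cost when the logarithm of the demand level is uniform on $[-\delta,0]$. We put $T_0:=T$ and $\Upsilon_0:=\Upsilon$.

**Definition 2** (approximate stationarity). Let $\delta,\varepsilon\ge0$. A design $c\in C$ is *$\varepsilon$-stationary* for $\Upsilon_\delta$ if
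$$T_\delta'(c;c'-c)+\chi(c')-\chi(c)\ge-\varepsilon\Upsilon_\delta(c)\qquad\text{for all }c'\in C\text{ with }c'\le2c. \tag{3}$$
Here $T_\delta'$ is the directional derivative, taken as a lower limit if necessary. □

In words, we may change all capacities at once by up to 100%, and sensitivity analysis still predicts a saving of at most a fraction $\varepsilon$. The definition does not depend on units, and every local minimizer satisfies it with $\varepsilon=0$.

## 2 The basis for our analysis

The first lemma collects facts about the value function that are essentially known; see Meng et al. (2001) and Cominetti, Dose, and Scarsini (2019).

**Lemma 3** (the value function). *The function $B(\cdot,\lambda)$ is convex and continuously differentiable, with $\nabla_cB(c,\lambda)=-G(v/c)$ for every equilibrium $v$. Moreover,*
$$T(c,\lambda)=B(c,\lambda)-c^{\mathrm T}\nabla_cB(c,\lambda)=\lambda T(c/\lambda)=\lambda\frac{\partial B}{\partial\lambda}(c,\lambda). \tag{4}$$
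*The function $T$ is continuous and is nondecreasing in $\lambda$, and $B\le T\le(p+1)B$.*

*Proof.* Let $v\in\operatorname{dom}\Psi_\lambda$ and $u=v/c$. Convexity of $F_l$ gives $c_l'F_l(y_l/c_l')\ge f_l(u_l)y_l-c_l'G_l(u_l)$ for all $y_l\ge0$ and $c_l'>0$. Hence, for every $c'>0$,
$$\lambda W(f(u))-c'^{\mathrm T}G(u)\ \le\ B(c',\lambda)\ \le\ \Psi_\lambda(v)+c'^{\mathrm T}F(v/c'). \tag{5}$$
At $c'=c$ the two bounds differ by exactly $\operatorname{gap}(v)$, and both have gradient $-G(u)$. Taking $v$ to be an equilibrium proves differentiability and the gradient formula.

The objective in (1) is a sum of perspective functions, so it is jointly convex in $(v,c,\lambda)$. Hence $B$ is convex, and its gradient in $c$ is continuous.

The first equality in (4) follows from $F_l(u)+G_l(u)=uf_l(u)$. The others follow from $B(c,\lambda)=\lambda B(c/\lambda)$. Since $\partial B/\partial\lambda$ is positive and nondecreasing in $\lambda$, the function $T$ is nondecreasing in $\lambda$. Finally, Assumption 1(a) gives $uf_l(u)/(p+1)\le F_l(u)\le uf_l(u)$. □

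The next lemma supplies the estimates that are independent of the network. It controls costs and makes no claim about flows.

**Lemma 4** (stability of costs).

(a) *For all $c,c'>0$, we have $|\ln T(c')-\ln T(c)|\le2p\max_l|\ln(c_l'/c_l)|$.*

(b) *Let $v$ be an equilibrium at $(c,\lambda)$, and put $T=T(c,\lambda)$. If $v'$ has relative gap at most $\gamma\le1/(100p)$ at $(c,\lambda)$, then*
$$\tfrac12T\le\hat T(v')\le2T,\qquad \sum_lc_l\,|G_l(v_l'/c_l)-G_l(v_l/c_l)|\le\sqrt{6p\gamma}\;T.$$

*Proof.* Take two utilization vectors $u,u'$ with costs $t,t'$. Let $\Delta$ denote the difference between primed and unprimed quantities, and put $m_l=\max\{u_l,u_l'\}$.

For $x\in[0,1]$ we have $f_l(xm_l)\ge x^pf_l(m_l)\ge(1-p(1-x))f_l(m_l)$. Also, by monotonicity of $f_l$, the number $\Delta G_l$ lies between $u_l\Delta t_l$ and $u_l'\Delta t_l$. Therefore
$$|\Delta G_l|\le m_l|\Delta t_l|\le pf_l(m_l)|\Delta u_l|. \tag{6}$$
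Put $S:=\sum_lc_lm_l|\Delta t_l|$. By (6) and the Cauchy–Schwarz inequality,
$$S^2\le p\Big(\sum_lc_lm_lf_l(m_l)\Big)\Big(\sum_lc_l\,\Delta t_l\,\Delta u_l\Big). \tag{7}$$

(a) Suppose that $|c'-c|\le\eta c$ with $\eta<1$. Let $v,v'$ be equilibria at $c,c'$, with utilizations $u,u'$. Adding their equilibrium inequalities gives $\Delta t^{\mathrm T}\Delta v\le0$. Since $c_l\Delta u_l=\Delta v_l-u_l'\Delta c_l$, the last sum in (7) is at most $\eta S$. The first sum is at most $T(c)+T(c')/(1-\eta)$. Hence
$$S\le p\eta\,[\,T(c)+T(c')/(1-\eta)\,].$$
Since $T(c)=W(t)$ and $T(c')=W(t')$, we also have
$$v'^{\mathrm T}\Delta t\le T(c')-T(c)\le v^{\mathrm T}\Delta t,$$
so $|T(c')-T(c)|\le(1+\eta)S$. Letting $\eta\to0$ shows that $\ln T$, as a function of $\ln c$, has pointwise Lipschitz constant at most $2p$ in the maximum norm. Integration along a segment proves (a).

(b) Replacing $\Psi$ by $\Psi_\lambda$, we may take $\lambda=1$. Put $\hat T=\hat T(v')$. Because $v$ is an equilibrium,
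$$\Delta t^{\mathrm T}\Delta v\le\Psi(v')+t'^{\mathrm T}v'-\Psi(v)-t'^{\mathrm T}v\le\gamma\hat T.$$
So (7) gives $S^2\le p\gamma(T+\hat T)\hat T$. Furthermore,
$$(1-\gamma)\hat T\le W(t')\le T+S,\qquad T=W(t)\le\hat T+S.$$
If $\hat T>2T$, then $S\le\hat T/8$, and the first chain gives $0.99\le\frac12+\frac18$, which is false. Thus $\hat T\le2T$ and $S\le\sqrt{6p\gamma}\,T\le T/4$. The second chain and (6) complete the proof. □

For proportional changes in demand, bounds of the type in (a) are due to Englert, Franke, and Olbrich (2010) and Takalloo and Kwon (2020).

## 3 Sensitivity analysis by two traffic assignments

By Lemma 4(a), $T$ is locally Lipschitz continuous. We write $\partial T$ for its subdifferential in the sense of Clarke (1983). It is taken with respect to all capacities, including any that are fixed in $C$.

**Theorem 5** (the two-assignment formula). *Let $0<\delta\le1/(5p)$ and $c>0$. Let $u^+$ and $u^-$ be equilibrium utilizations at the levels $1$ and $e^{-\delta}$.*

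(a) *The function $T_\delta$ is continuously differentiable, and*
$$T_\delta(c)=\frac{B(c,1)-B(c,e^{-\delta})}{\delta},\qquad\nabla T_\delta(c)=\frac{G(u^-)-G(u^+)}{\delta}. \tag{8}$$

(b) *The gradient $\nabla T_\delta(c)$ belongs to $\operatorname{conv}\bigcup_{0\le s\le\delta}\partial T(e^sc)$.*

(c) *We have $T(c,e^{-\delta})\le T_\delta(c)\le T(c)\le e^{3p\delta}\,T(c,e^{-\delta})$, where $e^{3p\delta}<2$.*

(d) *Suppose that all $f_l$ are strictly increasing, and that the equilibrium link costs along $s\mapsto e^sc$ have a right derivative $\dot t$ at $s=0$. Then $(u_l^+\dot t_l)_{l\in\mathcal L}\in\partial T(c)$.*

*Proof.* (a) By (4), $\frac{d}{ds}B(c,e^{-s})=-T(c,e^{-s})$. Integrate and apply Lemma 3.

(b) By (4), $T_\delta(c)=\delta^{-1}\int_0^\delta e^{-s}T(e^sc)\,ds$. Fix a direction $h$. The difference quotients of the integrand in this direction are uniformly bounded, and their upper limit is at most $\max\{\xi^{\mathrm T}h:\xi\in\partial T(e^sc)\}$. By Fatou's lemma, $\nabla T_\delta(c)^{\mathrm T}h$ is at most the support function of the set in (b). That set is convex and compact, because $\partial T$ is locally bounded and has a closed graph. It therefore contains $\nabla T_\delta(c)$.

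(c) The first two inequalities follow from monotonicity in $\lambda$. By Lemma 4(a) and (4),
$$T(c)\le e^{2p\delta}T(e^\delta c)=e^{(2p+1)\delta}T(c,e^{-\delta}).$$

(d) The vector $u^-$ is also the equilibrium utilization for the capacities $e^\delta c$ at level one. Hence $(f(u^-)-f(u^+))/\delta\to\dot t$ and $u^-\to u^+$ as $\delta\to0$. The observation on $\Delta G_l$ preceding (6) shows that the gradient in (8) tends to $(u_l^+\dot t_l)_l$. Now use (b), together with the upper semicontinuity and the convex values of $\partial T$. □

Josefsson and Patriksson (2007) solve one sensitivity problem per design variable, and they note that assembling the results is only a heuristic at points of non-differentiability. Under the hypotheses of (d), a single directional derivative of the link costs gives a true subgradient, also at such points.

## 4 A network design tool

### 4.1 The algorithm

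Choose $0<\delta\le1/(5p)$ and $0<\varepsilon\le1$, and put
$$\sigma:=\frac{\delta\varepsilon^2}{256p},\qquad\gamma:=\frac{\delta\sigma}{48}=\frac{\delta^2\varepsilon^2}{12288p}.$$

**Step 0.** Find $c\in C$ at which the convex function $B+\chi$ is at most twice its minimum over $C$.

**Step 1.** At the capacities $c$, compute flows $v^+$ and $v^-$ for the demand levels $1$ and $e^{-\delta}$, each with relative gap at most $\gamma$. Put $\hat U:=\hat T(v^-)+\chi(c)$.

**Step 2.** Find $c^{\rm new}\in C$ that minimizes, to within $\sigma\hat U$, the convex function
$$M(c'):=\chi(c')+\frac1\delta\sum_lc_l'\big[F_l(v_l^+/c_l')+G_l(v_l^-/c_l)\big]. \tag{9}$$

**Step 3.** If $M(c)-M(c^{\rm new})\le\sigma\hat U$, return $c$. Otherwise replace $c$ by $c^{\rm new}$ and go to Step 1.

Step 0 is a classic convex surrogate; see Marcotte (1986). The iteration follows the majorization principle of the concave–convex procedure (Yuille and Rangarajan, 2003).

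Step 2 involves no routing. For example, let $C$ be a box, $\chi(c)=w^{\mathrm T}c$ with $w>0$, and $f_l(u)=a_l+b_lu^p$ with $b_l>0$. The exact minimizer is then obtained by projecting
$$v_l^+\left[\Big(\frac{v_l^-}{c_l}\Big)^{p+1}+\frac{(p+1)\,\delta\,w_l}{p\,b_l}\right]^{-1/(p+1)}$$
onto the interval allowed for link $l$.

### 4.2 The complexity bound

**Theorem 6** (network-independent complexity). *Let Assumption 1 hold, and let $0<\delta\le1/(5p)$ and $0<\varepsilon\le1$. The algorithm stops after at most*
$$1+\frac{2048\,p\ln(4p+4)}{\delta\varepsilon^2}$$
*iterations, each with two traffic assignments. The design it returns is $\varepsilon$-stationary for $\Upsilon_\delta$.*

*Proof.* Consider an iteration at $c$, and put $U=\Upsilon_\delta(c)$. Theorem 5(c) and Lemma 4(b) give
$$T(c)\le2U,\quad T(c,e^{-\delta})\le U,\quad\hat T(v^+)\le4U,\quad\hat T(v^-)\le2U,\quad \tfrac14U\le\hat U\le2U. \tag{10}$$

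*Descent.* Apply (5) to $v^+$, using the upper bound at $c'$ and the lower bound at $c$. Apply it to $v^-$, using the lower bound at $c'$ and the upper bound at $c$. This gives
$$B(c',1)-B(c,1)\le c'^{\mathrm T}F(v^+/c')-c^{\mathrm T}F(v^+/c)+\operatorname{gap}(v^+),$$
$$B(c,e^{-\delta})-B(c',e^{-\delta})\le(c'-c)^{\mathrm T}G(v^-/c)+\operatorname{gap}(v^-).$$
By (10) the two gaps sum to at most $6\gamma U=\delta\sigma U/8$. Hence, by (8),
$$\Upsilon_\delta(c')-U\le M(c')-M(c)+\sigma U/8,\qquad c'\in C.$$
If the algorithm does not stop, then $M(c^{\rm new})-M(c)<-\sigma U/4$. It follows that
$$\Upsilon_\delta(c^{\rm new})\le(1-\sigma/8)\,U.$$

*Number of iterations.* By Lemma 3 and Theorem 5(c),
$$\tfrac12(B+\chi)\le\Upsilon_\delta\le(p+1)(B+\chi)\quad\text{on }C.$$
The initial value of $\Upsilon_\delta$ is therefore at most $4(p+1)$ times its minimum. So at most $8\ln(4p+4)/\sigma$ iterations do not stop.

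*Stationarity.* At the final iteration,
$$M(c)-\min_CM\le2\sigma\hat U\le4\sigma U. \tag{11}$$
Let $c'\in C$ with $c'\le2c$, and put $h=c'-c$. Then $|h|\le c$.

Write $u=v^+/c$. For $0\le s\le1/(4p)$, inequality (6) and Assumption 1(a) yield
$$\Big|G_l\Big(\frac{v_l^+}{c_l+sh_l}\Big)-G_l(u_l)\Big|\le\frac{ps}{(1-s)^{p+1}}\,u_lf_l(u_l)\le2ps\,u_lf_l(u_l).$$
The derivative of $x\mapsto xF_l(v_l^+/x)$ is $-G_l(v_l^+/x)$. Put
$$g:=\frac{G(v^-/c)-G(v^+/c)}{\delta},\qquad\theta:=\frac{\delta\varepsilon}{16p}.$$
Integrating over $s\in[0,\theta]$, and using (10) and the convexity of $\chi$, we get
$$M(c+\theta h)-M(c)\le\theta\,[\,g^{\mathrm T}h+\chi(c')-\chi(c)\,]+\frac{4p\theta^2U}{\delta}.$$
Since $c+\theta h\in C$, (11) implies that
$$g^{\mathrm T}h+\chi(c')-\chi(c)\ge-\frac{4\sigma U}{\theta}-\frac{4p\theta U}{\delta}=-\frac{\varepsilon U}{2}.$$
Finally, by (8), (10) and Lemma 4(b),
$$|(g-\nabla T_\delta(c))^{\mathrm T}h|\le\frac{3\sqrt{6p\gamma}}{\delta}\,U\le\frac{\varepsilon U}{2}.$$
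The last two inequalities give (3). □

**Corollary 7** (the original objective). *For the design $c$ returned in Theorem 6 there is a vector $\xi\in\operatorname{conv}\bigcup_{0\le s\le\delta}\partial T(e^sc)$ such that*
$$\xi^{\mathrm T}(c'-c)+\chi(c')-\chi(c)\ge-\varepsilon\Upsilon(c)\qquad\text{for all }c'\in C\text{ with }c'\le2c. \tag{12}$$
*As $\delta,\varepsilon\to0$, every accumulation point $\bar c$ of the returned designs satisfies*
$$0\in\partial T(\bar c)+\partial\chi(\bar c)+N_C(\bar c),$$
*where $N_C$ is the normal cone to $C$.*

*Proof.* Take $\xi=\nabla T_\delta(c)$ and use Theorem 5(b) and (c). Along a subsequence, $c\to\bar c$ and $\xi\to\bar\xi\in\partial T(\bar c)$. In the limit, (12) says that $\bar c$ is a local minimizer over $C$ of the convex function $c'\mapsto\bar\xi^{\mathrm T}c'+\chi(c')$. The inclusion is the optimality condition for this problem. □

Condition (12) is a form of Goldstein stationarity in which the subgradients are collected along one short segment instead of over a ball.

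Theorem 6 also covers any finite distribution of fixed origin–destination (OD) matrices, multiplied by the random level in (2). Take one copy of the network per scenario, multiply its link costs by the probability of the scenario, and let $C$ force equal capacities in all copies. The iteration bound is unchanged, with two assignments per scenario in each iteration.

## 5 A dissection of the strict complementarity condition

### 5.1 Where local optima lie

With fixed demands, an equilibrium is *strictly complementary* if some equilibrium route flow is positive on every shortest route. Conditions of this kind underlie gradient formulas from Tobin and Friesz (1988) to Tian et al. (2026). Josefsson and Patriksson (2007) warn that optimal designs may well be points of non-differentiability. For interior optima with linear investment costs, much more is true. The proof treats utilizations as variables, a device found in Marcotte (1986).

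**Theorem 8** (smooth interior optima ignore the travellers' response). *Let the demands be fixed. Let $f_l(u)=a_l+b_lu^{p_l}$ with $a_l\ge0$, $b_l>0$ and $p_l\ge1$, and let $\chi(c)=w^{\mathrm T}c$ with $w>0$. Let $c$ be a local minimizer of $\Upsilon$ in the interior of $C$, with equilibrium utilization $u$. If $\Upsilon$ is differentiable at $c$, or the equilibrium is strictly complementary, then*
$$u_l^2f_l'(u_l)=w_l,\qquad l\in\mathcal L. \tag{13}$$

Equation (13) says that $c$ is optimal when the flows are frozen. Thus $c$ is a fixed point of the iterative assignment heuristic, which alternates between assignment and capacity optimization at frozen flows. The equation determines all link costs from the data. If shortest routes are unique under these costs, at most one design satisfies it, and all other interior local optima are points of non-differentiability.

*Proof.* Let $v$ and $t$ be the equilibrium flows and costs. Then $v>0$, since the capacity of an unused link could be reduced at a profit. Hence $t>0$. Let $V_t$ be the face of $V$ on which $y\mapsto t^{\mathrm T}y$ is minimal, and let $L$ be the linear space parallel to its affine hull. Then $t\perp L$.

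For $v'\in V_t$ near $v$, the design $v'/u$ has equilibrium flow $v'$ and costs $t$. Its objective value is
$$\sum_l(t_l+w_l/u_l)\,v_l'.$$
This linear function of $v'$ is constant on $V_t$. Indeed, if $\Upsilon$ is differentiable at $c$, then its gradient vanishes there. If the equilibrium is strictly complementary, then $v$ is a local minimizer of the linear function in the relative interior of $V_t$. Consequently, $v'/u$ is a local minimizer of $\Upsilon$ for every $v'\in V_t$ close enough to $v$.

Fix such a $v'$, and let $\tau\perp L$. For small $|s|$, the cost vector $t+s\tau$ is minimized on the same face $V_t$. Hence $v'$ is the equilibrium flow of the design $v'/f^{-1}(t+s\tau)$. The objective value of this design is
$$\sum_lv_l'\left[t_l+s\tau_l+\frac{w_l}{f_l^{-1}(t_l+s\tau_l)}\right].$$
Its derivative at $s=0$ vanishes. That is, $\tau^{\mathrm T}\Theta v'=0$, where $\Theta$ is the diagonal matrix with entries $1-w_l/(u_l^2f_l'(u_l))$.

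Thus $\Theta v'\in L$ for all these $v'$. Their differences span $L$, so $\Theta L\subseteq L$, and therefore $\Theta^2v\in L$. It follows that
$$0=t^{\mathrm T}\Theta^2v=\sum_lt_lv_l\Theta_{ll}^2 .$$
Hence $\Theta=0$, which is (13). □

### 5.2 An illustrative example

Take the three links $(1,2)$, $(2,3)$ and $(1,3)$, with costs $1+u$, $1+u$ and $\frac{13}4+u$. Put one unit of demand between the end nodes of each link. Let $w=(1,1,1)$ and $C=[0.01,100]^3$.

The design $(1,1,\frac43)$ has equilibrium flows $(1,1,1)$, link costs $(2,2,4)$ and objective value $\frac{34}3$. Since $v_l^2/c_l+c_l\ge2v_l$, a design with flow $x$ on the third link has value at least $12-\frac34x$. At a global optimum, all link flows are therefore at least $\frac89$. The bound $v_l^2/c_l+c_l\le\frac{34}3$ then places the optimum in the interior of $C$.

Equation (13) would give the link costs $(2,2,\frac{17}4)$, under which the third link is unused. Hence every global optimum is a point of non-differentiability and violates strict complementarity. The argument survives small changes in all coefficients and demands.

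## 6 The design problem without averaging

We now show that the case $\delta=0$ of Definition 2 is intractable. The reduction makes the location of stationary points reveal the answer to a hard problem, as Ahmadi and Zhang (2022) do for local minimizers of quadratic programs. Cut functions are used in a related way for ReLU networks by Froese, Grillo, and Skutella (2025). Kornowski and Shamir (2022) prove an oracle lower bound for getting near stationary points of general Lipschitz functions.

**Theorem 9** (hardness of approximate stationarity). *Consider rational instances with fixed demands, an acyclic network, affine link costs, linear $\chi$ and a box $C$. There is a constant $\varepsilon_0>0$ such that, unless $\mathrm P=\mathrm{NP}$:*

(a) *No polynomial-time algorithm always returns a design that is $\varepsilon_0$-stationary for $\Upsilon$.*

(b) *No algorithm with running time polynomial in the instance size and $1/\varepsilon$ always returns a vector $\hat c$ such that $|\hat c-c|\le\varepsilon c$ for some design $c$ that is $\varepsilon$-stationary for $\Upsilon$.*

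We use the following consequence of Berman and Karpinski (1999). There is an $\alpha\in(0,1)$ such that, given a cubic graph with vertices $1,\dots,n$ and edge set $E$, and a number $k\in(\mathbb Z+\frac12)\cap(0,\frac32n)$, it is NP-hard to distinguish between two cases:

- YES: some cut has at least $k+\alpha n$ edges.
- NO: every cut has at most $k-\alpha n$ edges.

In Sections 6.1–6.3, the constants in $O(\cdot)$ are absolute.

### 6.1 A piecewise linear function

Let $I=\{1,\dots,n,*\}$, with weights $\mu_i=1$ for $i\le n$ and $\mu_*=n$. Write $\|z\|_\mu=\sum_i\mu_i|z_i|$ and $\mu(S)=\sum_{i\in S}\mu_i$. We also use an index $0$, for which $z_0=0$ always. For $z\in\mathbb R^I$, define
$$\phi(z):=2\sum_{i=1}^n\big(|z_i-z_*|+|z_i|\big)-(2n-k)|z_*|-\sum_{ij\in E}|z_i-z_j|.$$
This has the form $\sum b_{ij}|z_i-z_j|$, summed over unordered pairs in $I\cup\{0\}$, with $\sum_j|b_{ij}|\le7\mu_i$ for $i\in I$.

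For $S\subseteq I$, write $\phi(S)$ for the value at the indicator vector $1_S$. Then
$$\phi(S)=\begin{cases}4|S|-\operatorname{cut}(S)\ge|S|,&*\notin S,\\ k-\operatorname{cut}(S\setminus\{*\}),&*\in S,\end{cases}$$
and
$$\phi(z)=\int_0^\infty\big[\phi(\{z>s\})+\phi(\{z<-s\})\big]\,ds.$$
This gives three facts.

- In a YES instance, $\phi(S)\le-\alpha n$ for some $S$.
- In a NO instance, $\phi(S)\ge\frac\alpha2\mu(S)$ for all $S$, and hence $\phi(z)\ge\frac\alpha2\|z\|_\mu$.
- In both cases, $|\phi(S)|\ge\frac12$ for every nonempty $S$.

Colour the graph properly with four colours, and use them to choose $w_i\in\{\frac16,\frac26,\frac36,\frac46\}$ for $i\le n$. Put $w_*=\frac56$, $w_0=0$, and $D_i=60\mu_i$ for $i\in I$.

We next form a list of *transfers*. A transfer is an ordered pair $e=(i,j)$ with a rate $\theta_e>0$. Each pair with $b_{ij}\ne0$ gives one transfer, ordered so that
$$\theta_e:=\frac{2b_{ij}}{w_j-w_i}>0.$$
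Since $2x_+=|x|+x$, these transfers satisfy
$$\sum_e\theta_e(w_j-w_i)(z_i-z_j)_+=\phi(z)+\sum_{i\in I}q_iz_i$$
for some numbers with $|q_i|\le7\mu_i$.

For each $i\in I$, add two further transfers $(i,0)$ and $(0,i)$, both with the positive rate $((1-w_i)D_i+q_i)/w_i$. The complete list satisfies
$$\sum_{e=(i,j)}\theta_e(w_j-w_i)(z_i-z_j)_++\sum_{i\in I}(1-w_i)D_iz_i=\phi(z). \tag{14}$$
The rates of the transfers involving $i\in I$ sum to $O(\mu_i)$.

### 6.2 The network

Let $r>0$ be a small rational constant. Introduce node-disjoint links indexed by $I\cup\{0\}$. Link $0$ has constant cost $2$. Link $i\in I$ has cost $1+v_i/c_i$, capacity range $|c_i-D_i|\le rD_i$, and investment cost $w_ic_i$. We write its cost as $2+z_i$, where $z_i=v_i/c_i-1$. All other capacities are fixed.

Each transfer $e=(i,j)$ receives its own origin and destination, with demand $d_e=4r\theta_e$. Connectors lead from the origin to the tails of links $i$ and $j$, and from their heads to the destination. The connector into link $j$ has cost $1+x_e/\theta_e$ at flow $x_e$, and the other three have cost $1$. The OD pair thus has exactly two routes. We call the route through link $i$ its default route.

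For small $r$, the default routes load link $i\in I$ with less than $D_i$. An OD pair between the end nodes of link $i$ raises this load to $D_i$. The network is acyclic.

At equilibrium, $x_e=\min\{d_e,\theta_e(z_i-z_j)_+\}$. No flow is transferred into a link with maximal positive $z_i$, so $v_i\le D_i$ there. Likewise $v_i\ge D_i$ on a link with minimal negative $z_i$. Therefore
$$\|z\|_\infty\le\tfrac43\max_i|c_i/D_i-1| \tag{15}$$
whenever this maximum is at most $\frac14$.

In a neighbourhood of the box we thus have $\|z\|_\infty<2r$, and so $x_e<d_e$. Hence
$$v_i(z)=D_i+\sum_{e=(j,i)}\theta_e(z_j-z_i)_+-\sum_{e=(i,j)}\theta_e(z_i-z_j)_+,\qquad c_i=\frac{v_i(z)}{1+z_i}. \tag{16}$$
Conversely, each $z$ with $\|z\|_\infty<2r$ gives the equilibrium costs for the capacities (16). All default routes are shortest routes, so
$$\Upsilon=\text{constant}+\sum_{i\in I}(D_iz_i+w_ic_i),\qquad\Upsilon=O(n). \tag{17}$$

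We also need a Lipschitz bound in the $1$-norm. For two designs, (16) gives $\sum_i\operatorname{sign}(\Delta z_i)\Delta v_i\le0$, because each transfer contributes a nonpositive term. Since $\Delta v_i=c_i\Delta z_i+(1+z_i')\Delta c_i$, we obtain $\sum_ic_i|\Delta z_i|\le2\|\Delta c\|_1$. By (17),
$$|\Delta\Upsilon|=O(\|\Delta c\|_1). \tag{18}$$

### 6.3 Consequences of stationarity

Let $c$ be $\varepsilon$-stationary for $\Upsilon$, with associated vector $z$. Moving $z$ in a direction $\zeta$ moves the capacities (16) in the direction
$$\dot c_i=\frac{v_i'(z;\zeta)-c_i\zeta_i}{1+z_i},$$
where $v_i'(z;\zeta)$ is the directional derivative.

We have $\|v'(z;\zeta)\|_1=O(\|\zeta\|_\mu)$ and $|c_i-D_i|=O(\mu_i\|z\|_\infty)$. Combining these estimates with (14), (17) and (18) gives
$$\Upsilon'(c;\dot c)=\phi'(z;\zeta)+O(\|z\|_\infty\|\zeta\|_\mu). \tag{19}$$

First take $\zeta=-z$. Then $\dot c_i=(D_i-c_i)/(1+z_i)$, so $c+\frac12\dot c$ is feasible. Since $\phi'(z;-z)=-\phi(z)$, stationarity gives $\phi(z)\le O(r\|z\|_\mu+\varepsilon n)$. If $r$ is small enough compared with $\alpha$, then
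$$\|z\|_\mu=O(\varepsilon n/\alpha)\qquad\text{in a NO instance.} \tag{20}$$

Next take any $\zeta$ with $\|\zeta\|_\infty\le1$, so that $\dot c_i=O(\mu_i)$. Let $J:=\{i\in I:|c_i-D_i|>rD_i/2\}$. By (16),
$$\|c-D\|_1=O(\|z\|_\mu),\qquad\mu(J)=O(\|z\|_\mu/r). \tag{21}$$
Set the components of $\dot c$ in $J$ to zero. By (18), this changes the directional derivative by $O(\mu(J))$. After multiplication by a small absolute constant times $r$, the resulting vector is a feasible step. Stationarity and (19) therefore give
$$\phi'(z;\zeta)\ge-O\big(n\|z\|_\infty+\mu(J)+\varepsilon n/r\big)\qquad\text{whenever }\|\zeta\|_\infty\le1. \tag{22}$$

### 6.4 Proof of Theorem 9

(a) Choose a rational constant $\beta>0$ small compared with $\alpha$, then $r$ small compared with $\alpha\beta$, and then $\varepsilon=\varepsilon_0$ small compared with $\alpha^2\beta r$. Let $Z$ be the support of $z$. We claim that $\mu(Z)\le\beta n$ holds exactly in the NO instances.

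In a NO instance, take $\zeta=-\operatorname{sign}z$. Then
$$\phi'(z;\zeta)=-\phi(\{z>0\})-\phi(\{z<0\})\le-\tfrac\alpha2\mu(Z).$$
By (20)–(22), $\frac\alpha2\mu(Z)=O(rn+\varepsilon n/(\alpha r))$. Hence $\mu(Z)\le\beta n$.

In a YES instance, suppose that $\mu(Z)\le\beta n$, and take $\zeta=1_S$ with $\phi(S)\le-\alpha n$. Only pairs that meet $Z$ can contribute differently to $\phi'(z;\zeta)$ and to $\phi(\zeta)$. Therefore
$$\phi'(z;\zeta)\le-\alpha n+14\beta n.$$
Also $\|z\|_\mu\le2r\beta n$, so $\mu(J)=O(\beta n)$ by (21). Now (22) gives $\alpha=O(\beta+r+\varepsilon/r)$, which contradicts the choice of constants.

Given a rational design, $z$ can be computed exactly in polynomial time by convex quadratic programming (Kozlov, Tarasov, and Khachiyan, 1980). The claim therefore proves (a).

(b) Keep $r$, absorb $\alpha$ and $r$ into the constants, and take $\varepsilon=n^{-3}$ with $n$ large. In a NO instance, (20) and (21) give
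$$\max_i|\hat c_i/D_i-1|=O(n^{-2}).$$

In a YES instance, suppose that this maximum is at most $n^{-3/2}$. Then $J$ is empty, and $\|z\|_\infty=O(n^{-3/2})$ by (15). So (22) gives $\phi'(z;\zeta)\ge-O(n^{-1/2})$ whenever $\|\zeta\|_\infty\le1$.

If $z=0$, this is contradicted by a set $S$ with $\phi(S)\le-\alpha n$. If $z\ne0$, let $S$ be a nonempty one of the sets $\{z>0\}$ and $\{z<0\}$. Near $z$, the function $\phi$ is affine along $1_S$, with a slope of absolute value $|\phi(S)|\ge\frac12$. One of the directions $\pm1_S$ again gives a contradiction.

Comparing $\max_i|\hat c_i/D_i-1|$ with $n^{-3/2}$ thus distinguishes the two cases. □

## Final comments

For capacity design under Assumption 1, slight uncertainty in the overall demand level makes approximate stationarity reachable with a number of traffic assignments that does not grow with the network. Without it, the same condition is NP-hard to meet.

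The guarantees are of first order. They do not assert local optimality, and for the unaveraged objective Theorem 9 shows that no efficient general method can do so unless $\mathrm P=\mathrm{NP}$. We have not optimized the constants in Theorem 6, proved its dependence on $\delta$ and $\varepsilon$ to be optimal, or tested the method numerically. The analysis uses both the total cost objective and the dependence of costs on flow-to-capacity ratios, so it does not cover toll optimization or OD matrix estimation.
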